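# Tight Bounds on Locally Checkable Certificates for End Components and Universal Multi-objective Queries in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baier, Chau, Drobitko, Jantsch and Klüppelholz certify universal multi-objective queries in Markov decision processes (MDPs) by proving that certain end components are absent, at a cost exponential in the number of objectives. We determine how far this cost can be reduced for certificates that are checked *locally*, as theirs can be. We assign to every Muller condition a number, its *dimension* $r$. For each fixed non-trivial condition, $(r\pm o(1))\log n$ bits per state are necessary and sufficient to certify that no end component of an $n$-state MDP satisfies it, if every state-action pair is checked on its own. The lower bound is unconditional, and checkers of constant radius gain at most a constant factor. We prove the same bounds for universal queries over Muller objectives, for worst-case thresholds and with the Farkas vector excluded from the upper bound. For $k$ Rabin objectives with $p$ pairs each, the dimension is $p^k$ for absence and $\max_j\binom kj p^j$ for queries. For parity objectives it is only $1$ and $\binom{k}{\lfloor k/2\rfloor}$. Finally, under the nondeterministic strong exponential time hypothesis, no checker for Rabin objectives, local or not, lowers the bases $p$ and $p+1$ in the checking time.

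## 1 Introduction

A certifying model checker supports its answer with evidence that a much simpler program can validate. For Markov decision processes (MDPs), this evidence usually consists of a few numbers per state, such as probabilities and ranks. Validation then amounts to comparing the numbers of neighbouring states. This locality keeps the checker small enough to be trusted.

Baier et al. [4] give such certificates for multi-objective $\omega$-regular queries. The expensive ingredient is the *absence certificate*, which shows that no end component (EC) satisfies several Rabin properties at once. For $k$ properties with $p$ pairs each, it contains $p^k$ certified decompositions into maximal end components (MECs). A certificate for a universal query contains up to $(p+1)^k$ of them. Each decomposition costs $O(\log n)$ bits per state. The NP-completeness result in [4] rules out certificates checkable in polynomial time unless $\mathsf{NP}=\mathsf{coNP}$, but it does not say how many ranks a state needs.

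This paper determines that number, for every acceptance condition and without complexity assumptions. It is the largest number of accepting colour sets such that no union of two or more of them is accepting. We call it the *dimension* of the condition. Table 1 shows the consequences for [4]. For general Rabin properties, the absence certificates are optimal up to a constant factor. The query certificates are optimal up to a factor $O(\sqrt k)$ for fixed $p$. For parity properties, the dependence on $p$ vanishes from the leading term.

| $k$ objectives, $p$ pairs each | Absence, [4] | Absence, optimal | Query, [4] | Query, optimal |
|---|---|---|---|---|
| Rabin | $O(p^k)$ | $p^k$ | $O((p+1)^k)$ | $\max_j\binom kj p^j$ |
| Parity | $O(p^k)$ | $1$ | $O((p+1)^k)$ | $\binom{k}{\lfloor k/2\rfloor}$ |

**Table 1.** Worst-case coefficient of $\log n$ in the number of bits per state as $n\to\infty$, without the Farkas vector. "Optimal" refers to checkers that test each state-action pair separately.

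The unconditional lower bounds concern local checkers, and they apply once $n$ is exponential in the number of colours. For small MDPs and arbitrary checkers we give a conditional bound. The appendix contains all proofs not given in the text.

**Contributions.**

- For every Muller condition of dimension $r$ over $d$ colours, we construct absence certificates with $r(\log n+O(d^2+d\log\log n))$ bits per state (Section 4).
- For non-trivial conditions, we show that $r(\log n-O(d+\log\log n))$ bits per state are necessary on average, already in deterministic MDPs. For checkers of fixed radius $\rho$, the bound is divided by $2\rho$ (Section 5).
- Section 6 extends both bounds to universal queries and derives Table 1.
- Under the nondeterministic strong exponential time hypothesis (NSETH), we show that the bases $p$ and $p+1$ cannot be lowered in the running time of any checker (Section 7).

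**Related work.** *Certificates for MDPs* include Farkas certificates [16], their multi-objective version [5], fixed-point certificates [11] and supermartingales [1]. The closest work is [4], whose MEC ranks are the building block of our upper bound. We know of no earlier unconditional bound on the number of ranks that its queries require.

*Progress measures* of Klarlund and Kozen [20] certify that all paths of a graph satisfy a Rabin condition. In our terms this is the case of dimension one. Succinct versions appear in [19,23], and the associated *universal graphs* are studied in [12]. The *memory* needed for a Muller objective is characterised in [14], and in [9] through the width of graphs that are universal for trees. Memory is a different quantity: it can be factorial in the number of Streett pairs, while the corresponding dimension is linear.

*Nested decompositions* into strongly connected components are standard in emptiness checks [3] and in the alternating cycle decomposition [8]. We use this idea and encode ranks by order-preserving codes as in [17]. The new step is a bound on the width of the family of decompositions that one state must store.

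*Local certification* was developed in distributed computing [21,18]. Our lower bound uses the cut-and-paste method of that area, applied to many disjoint cuts as in [24].

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$. Logarithms are binary, and vectors are set in boldface. We assume $n\ge4$ throughout.

**Markov decision process.** An MDP $\mathcal M=(S,Act,\bar s,\mathbf P)$ has $n$ states, an initial state $\bar s$, and a rational distribution $\mathbf P(s,a)$ for each enabled *pair* $(s,a)$. The states in its support are the *successors* of the pair. The MDP is *deterministic* if each pair has one successor. An *EC* is a nonempty set of pairs that contains a pair for each of its successors and induces a strongly connected graph. A *MEC* is an inclusion-maximal EC.

**Muller condition.** Let $C$ be a set of $d\ge1$ colours. Each state carries a possibly empty set $\mathrm{col}(s)\subseteq C$. For a set of states or an EC, $\mathrm{col}$ denotes the union over its states. A *Muller condition* is a family $\mathcal F\subseteq2^C$. It is *non-trivial* if it is neither $\emptyset$ nor $2^C$. A path satisfies $\mathcal F$ if the set of colours it sees infinitely often belongs to $\mathcal F$. We call $\mathcal M$ *$\mathcal F$-free* if no EC $\mathcal E$ has $\mathrm{col}(\mathcal E)\in\mathcal F$.

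A *Rabin condition* with $p$ pairs has colours $f_l,e_l$ for $l\in[p]$. It accepts $A$ if $f_l\in A$ and $e_l\notin A$ for some $l$. The property $\bigvee_l(\square\lozenge F_l\wedge\lozenge\square E_l)$ is obtained by putting $f_l$ on $F_l$ and $e_l$ on $S\setminus E_l$. The absence certificates of [4] thus prove $\mathcal F$-freeness for an intersection $\mathcal F$ of Rabin conditions. A *parity condition* with $p$ pairs has colours $2,\dots,2p+1$ and accepts the nonempty sets with even maximum.

**Multi-objective query.** Let $\mathcal F_1,\dots,\mathcal F_k$ be Muller conditions, $\boldsymbol\mu\in[0,1]^k$ rational and $\triangleleft\in\{<,\le\}$. We consider
$$\Phi=\forall\mathfrak S.\ \bigvee_{i=1}^k\Pr\nolimits^{\mathfrak S}_{\bar s}(\mathcal F_i)\triangleleft\mu_i ,$$
where $\mathfrak S$ ranges over randomised history-dependent schedulers. For Rabin conditions, these are the $(\forall,\vee)$-queries of [4] over the complementary Streett properties, with thresholds $1-\mu_i$. As in [4], $\mathcal M$ is thought of as the product of a system with deterministic automata. We use two standard facts.

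- **(F1)** Under every scheduler, the pairs taken infinitely often almost surely form an EC. From every state of an EC, some scheduler stays in it and almost surely visits all its states infinitely often [2].
- **(F2)** The vectors in $[0,1]^k$ that are dominated by $(\Pr^{\mathfrak S}_{\bar s}(\mathcal F_i))_i$ for some $\mathfrak S$ form a rational polytope [15].

**Local certificate.** A *certificate* consists of a *label* in $\{0,1\}^*$ for each state and a *global string* of at most $n/\log n$ bits. Its *size* is the total length of the labels. A *local checker* runs a set of tests and accepts if all succeed. Each test is an arbitrary function of $n$, the name of $\bar s$, the global string and one of the following views.

- An *action-local* checker has one test per pair $(s,a)$. It sees $\mathbf P(s,a)$ and the names, colours and labels of $s$ and the successors.
- A checker of *radius* $\rho\ge1$ has one test per state $s$. It sees the names, colours, labels and outgoing transitions of all states within undirected distance $\rho$ of $s$.

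We put $\nu=1$ in the first case and $\nu=2\rho$ in the second. A checker is *correct* for a property if exactly the MDPs with that property have an accepted certificate.

*Remark 1.* The absence and $(\forall,\vee)$-certificates of [4] can be checked with radius $2$. One names each class of a partition after the root of its EC certificate and copies shared data to the states concerned. Our upper bounds are action-local and need no global string.

## 3 Overview

Two accepting colour sets can be excluded together if their union is accepting too. The following definition measures how badly this can fail.

**Definition 1 (Dimension).** A family $\mathcal A\subseteq\mathcal F$ is *scattered* if no union of two or more distinct members of $\mathcal A$ belongs to $\mathcal F$. The *dimension* $\dim\mathcal F$ is the largest size of a scattered family.

Two members of a scattered family never lie in a common union-closed subfamily of $\mathcal F$. This gives a first bound.

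**Lemma 1.** *If $\mathcal F$ is the union of $m$ union-closed families, then $\dim\mathcal F\le m$.*

Each combination of Rabin pairs defines a union-closed family, and [4] treats these families one at a time. The dimension can be exponentially smaller than any such cover.

*Example 1.* Let $\mathcal F=\{A: |C\setminus A|\text{ is odd}\}$. The complements of a scattered family have odd sizes and even pairwise intersections. By the Oddtown theorem there are at most $d$ such sets [6]. The family $\{C\setminus\{c\}:c\in C\}$ is scattered, so $\dim\mathcal F=d$.

The complements of a union-closed subfamily have odd sizes and odd intersections. Adding one new element to all of them makes both even. By the Eventown theorem there are at most $2^{(d+1)/2}$ such sets [6]. Covering $\mathcal F$ therefore takes at least $2^{(d-3)/2}$ union-closed families.

**Upper bound.** Each state stores a rank only for the accepting sets that larger accepting sets have not already excluded. Every antichain of these sets turns out to be scattered, so they split into at most $\dim\mathcal F$ chains. Along a chain, the lengths of the ranks telescope to $\log n$.

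**Lower bound.** A scattered family lets us superimpose $\dim\mathcal F$ independent acyclic graphs on the same states. Cycles that mix two of the graphs are harmless, so the topological order of one graph says nothing about the others. Long uncoloured paths then force almost all states to carry all the orders.

## 4 Certificates for the Absence of End Components

In this section states may have no enabled pair, so that the results also apply to sub-MDPs.

**Definition 2 (Chain certificate).** The label of a state is a list of *entries* $(A,U,q)$ with distinct first components. Here $A\subseteq C$, $U$ is a subset of $C$ or the symbol $\bot$, and $q\in[0,1)$ is dyadic. A pair $(s,a)$ with successor set $T$ passes the test if both of the following hold.

1. For each $A\in\mathcal F$ with $\mathrm{col}(s)\subseteq A$, the state $s$ has an entry $(B,U,q)$ with $B\supseteq A$ such that $U=\bot$ or $A\not\subseteq U$.
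2. Let $(A,U,q)$ be any entry of $s$ such that $\mathrm{col}(\{s\}\cup T)\subseteq A$ and every entry of $s$ for a proper superset of $A$ is an entry of all states in $T$. Then
   - (a) some state in $T$ has an entry $(A,U',q')$ with $q'<q$, or
   - (b) all states in $T$ have the entry $(A,U,q)$, and $U\neq\bot$ and $\mathrm{col}(s)\subseteq U$.

An entry claims that every EC through $s$ with colours in $A$ has its colours in $U$. If $U=\bot$, it claims that there is no such EC. Condition 2 proves these claims, and Condition 1 says that they exclude all of $\mathcal F$.

**Proposition 1 (Soundness).** *If all pairs pass the test, then $\mathcal M$ is $\mathcal F$-free.*

We now choose the entries. Let $S_A=\{s:\mathrm{col}(s)\subseteq A\}$, and let $\mathcal M[A]$ consist of these states and those of their pairs whose successors all lie in $S_A$. We partition $S_A$ into *$A$-blocks*. The state sets of the MECs of $\mathcal M[A]$ are the *proper* blocks, and each remaining state forms a block of its own. Let $K_A(s)$ be the $A$-block of $s$. Note that $K_A(s)\subseteq K_B(s)$ for $A\subseteq B$.

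Define $\mathcal A(s)\subseteq\mathcal F$ by recursion from larger to smaller sets. A set $A\in\mathcal F$ belongs to $\mathcal A(s)$ iff $s\in S_A$ and
$$K_B(s)\text{ is proper and }A\subseteq\mathrm{col}(K_B(s))\qquad\text{for all }B\in\mathcal A(s)\text{ with }B\supsetneq A.\tag{1}$$
The state $s$ receives one entry for each member of $\mathcal A(s)$. The following lemma controls their number.

**Lemma 2.** *If $\mathcal M$ is $\mathcal F$-free, then every antichain in $\mathcal A(s)$ is scattered.*

**Theorem 1 (Upper bound).** *Let $\mathcal F$ be a Muller condition over $d$ colours. Every $\mathcal F$-free MDP with at most $n$ states has an accepted chain certificate in which each label has at most*
$$\dim\mathcal F\cdot\bigl(\log n+O(d^2+d\log\log n)\bigr)$$
*bits. The implied constant is absolute.*

The certificate is computed from one MEC decomposition per member of $\mathcal F$. Checking takes $2^{O(d)}$ comparisons per transition, which is linear for fixed $\mathcal F$.

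## 5 Lower Bounds for the Absence of End Components

Let $\mathcal F$ be non-trivial, let $r=\dim\mathcal F$, and fix a scattered family $A_1,\dots,A_r$. Note that $1\le r\le2^d$. We call $n$ *large* if $\log n\ge c_\nu(d+\log\log n)$, where $c_\nu$ is a sufficiently large constant. Constants in the lower bounds depend only on $\nu$. For large $n$, put
$$L=r\lceil\log n\rceil,\qquad w=\Bigl\lfloor\frac{n-2^d-4}{2(L+r)}\Bigr\rfloor .$$
Let $\Pi$ be the set of tuples $\pi=(\sigma_c,\tau_c)_{c\in[r]}$ of permutations of $[w]$.

**Definition 3 (Hard instances).** For $\pi,\pi'\in\Pi$, the MDP $\mathcal H(\pi,\pi')$ has the following parts. Each arrow is a deterministic action, and $i,j,m\in[w]$ and $c\in[r]$.

- *Wires.* There are uncoloured states $g_{i,t},h_{j,t}$ for $t\in[L]$, with $g_{i,t}\to g_{i,t+1}$ and $h_{j,t+1}\to h_{j,t}$ for $t<L$. The $2w$ states with second index $t$ form *column* $t$.
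- *Left paths.* There are states $u_{c,m}$ with colour set $A_c$. The arrows are $u_{c,m}\to u_{c,m+1}$ for $m<w$ and
$$h_{j,1}\to u_{c,\tau_c(j)},\qquad u_{c,\sigma_c(i)}\to g_{i,1}.$$
- *Right paths.* There are states $v_{c,m}$ with colour set $A_c$. The names $v_{c,w+1}$ all denote one absorbing *sink*, whose colour set is not in $\mathcal F$. The arrows are $v_{c,m}\to v_{c,m+1}$ and
$$g_{i,L}\to v_{c,\sigma'_c(i)+1},\qquad v_{c,\tau'_c(j)}\to h_{j,L}.$$
- *Source and prefix.* An uncoloured *source* has arrows to all $v_{c,1}$. The remaining states, at least $2^d+2$ of the $n$ in total, form the *prefix*. It is an uncoloured path from $\bar s$ to the source.

**Lemma 3.** *The MDP $\mathcal H(\pi,\pi)$ is $\mathcal F$-free. If $\pi\ne\pi'$, then $\mathcal H(\pi,\pi')$ has an EC that is reachable from the source and whose colour set is in $\mathcal F$.*

A local checker must therefore carry all of $\pi$ across every $\nu$ consecutive columns. We state this for arbitrary prefixes, since Section 6 needs a different one.

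**Lemma 4.** *Give the prefix arbitrary colours and transitions that do not depend on $\pi,\pi'$ and lead only to the prefix or the source. Suppose that a local checker accepts some certificate for $\mathcal H(\pi,\pi')$ iff $\pi=\pi'$. Then for some $\pi$, every accepted certificate for $\mathcal H(\pi,\pi)$ has size at least*
$$\frac r\nu\cdot n\cdot\bigl(\log n-O(d+\log\log n)\bigr).\tag{2}$$

The two lemmas immediately give the counterpart of Theorem 1.

**Theorem 2 (Lower bound).** *Let $\mathcal F$ be non-trivial and $n$ large. Consider a local checker that is correct for $\mathcal F$-freeness on deterministic MDPs with $n$ states. For some such MDP that is $\mathcal F$-free, every accepted certificate has size at least (2), with $r=\dim\mathcal F$.*

The theorems also determine the exponent of universal graphs. View a graph with vertex colour sets as a deterministic MDP. Call an $\mathcal F$-free graph *$n$-universal* if every $\mathcal F$-free graph with $n$ vertices has a colour-preserving homomorphism into it.

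**Corollary 1.** *For fixed non-trivial $\mathcal F$, the smallest $n$-universal graph has $n^{\dim\mathcal F}(\log n)^{\pm O(1)}$ vertices.*

## 6 Bounds for Multi-objective Queries

Fix Muller conditions $\mathcal F_1,\dots,\mathcal F_k$ over $C$. Let $\mathbf{sat}(A)\in\{0,1\}^k$ indicate which of them contain $A$. For a probability vector $\mathbf z$ and a number $\theta$, put
$$\mathcal F_{\mathbf z,\theta}=\{A\subseteq C:\mathbf z^\top\mathbf{sat}(A)>\theta\}.$$

**Definition 4 (Query dimension).** We set $\dim(\mathcal F_1,\dots,\mathcal F_k)=\max_{\mathbf z,\theta}\dim\mathcal F_{\mathbf z,\theta}$.

The next lemma is a quotient-free form of the characterisation used in [4,5].

**Lemma 5.** *We have $\mathcal M\models\Phi$ iff there are a rational probability vector $\mathbf z$ and a rational $\mathbf x\in[0,1]^S$ such that*

1. *$\mathbf x(s)\ge\sum_t\mathbf P(s,a,t)\,\mathbf x(t)$ for all pairs $(s,a)$,*
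2. *$\mathbf x(\bar s)\triangleleft\mathbf z^\top\boldsymbol\mu$, and*
3. *for each $\theta$, the sub-MDP induced by $\{s:\mathbf x(s)=\theta\}$ is $\mathcal F_{\mathbf z,\theta}$-free.*

The first two conditions are the Farkas part of the certificate. The third is handled by chain certificates, which replace all other components of the $(\forall,\vee)$-certificate of [4].

**Theorem 3.** *Suppose that some $\mathcal F_i$ is non-trivial, and let $r=\dim(\mathcal F_1,\dots,\mathcal F_k)$.*

1. *For all $\boldsymbol\mu$ and $\triangleleft$ there is a correct action-local checker for $\Phi$ with the following property. Every MDP satisfying $\Phi$ has an accepted certificate whose labels consist of $\mathbf z$, $\mathbf x(s)$ and at most $r(\log n+O(d^2+d\log\log n))$ further bits.*
2. *There is a vector $\boldsymbol\mu$, depending only on the objectives, for which the query $\Phi$ with strict inequalities has the following property. For every correct local checker and every large $n$, some $n$-state MDP satisfies $\Phi$ but has no accepted certificate smaller than (2).*

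On the MDPs of the second part, $\mathbf z$ and $\mathbf x(s)$ can be chosen with lengths independent of $n$. The lower bound is thus not caused by numerical precision. It remains to evaluate the dimensions. Let $W(k,p)=\max_j\binom kjp^j$.

**Proposition 2.** *Let $\mathcal F_1,\dots,\mathcal F_k$ use pairwise disjoint sets of colours, and let $p\ge1$.*

1. *If they are Rabin conditions with $p$ pairs, then $\dim\bigcap_i\mathcal F_i=p^k$ and $\dim(\mathcal F_1,\dots,\mathcal F_k)=W(k,p)$.*
2. *If they are parity conditions with $p$ pairs, then $\dim\bigcap_i\mathcal F_i=1$ and $\dim(\mathcal F_1,\dots,\mathcal F_k)=\binom{k}{\lfloor k/2\rfloor}$.*

The binomial theorem gives $W(k,p)\ge(p+1)^k/(k+1)$. For fixed $p$, Stirling's formula gives $W(k,p)=\Theta((p+1)^k/\sqrt k)$. The certificates of [4] already reach $O(W(k,p))$ decompositions per MEC if absence is certified only for minimal index sets. By Theorem 3, no local certificate improves on this modification by more than a constant factor in the worst case.

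## 7 Lower Bounds for Arbitrary Checkers

A checker that sees the whole MDP can recompute the answer, so the relevant resource is now its running time. This includes the time for reading the certificate. NSETH [7] states that for every $\delta>0$ there is a clause width for which unsatisfiable CNF formulas with $N$ variables cannot be recognised in nondeterministic time $O(2^{(1-\delta)N})$.

**Theorem 4.** *Assume NSETH, and fix $p\ge1$ and $0<\varepsilon<1$. Consider inputs of length $\ell$ with $k$ Rabin conditions of $p$ pairs each.*

1. *If $p\ge2$, no sound and complete certificates for the absence of an EC satisfying all conditions can be checked deterministically in time $p^{(1-\varepsilon)k}\ell^{O(1)}$.*
2. *No sound and complete certificates for the queries $\Phi$ can be checked deterministically in time $(p+1)^{(1-\varepsilon)k}\ell^{O(1)}$.*

The reduction in [4] spends one Rabin property per clause. Ours spends them on groups of variables and enforces the clauses by a single random action. A similar use of randomness appears in the conditional lower bounds of [10].

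## 8 Conclusion

For every fixed non-trivial Muller condition, the dimension gives the leading term of the optimal size of action-local absence certificates. Maximising it over weighted thresholds does the same for the non-numerical part of certificates for universal queries. The exponential factors in [4] are therefore essentially unavoidable for Rabin objectives, and they can be reduced substantially for parity objectives.

Two questions remain open. We do not know the exact leading constant for checkers of radius $\rho$. We also do not know the analogue of the dimension for certificates placed on the original system instead of the product.

## A Supplementary Material for Section 4

**Proof of Proposition 1.** Suppose that $\mathcal E$ is an EC with $A_0=\mathrm{col}(\mathcal E)\in\mathcal F$. We prove the following claim for all $A\supseteq A_0$, by induction from larger to smaller sets.

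*Claim. If some state of $\mathcal E$ has an entry for $A$, then all states of $\mathcal E$ have the same entry $(A,U,q)$, and $U\ne\bot$ and $A_0\subseteq U$.*

Among the states of $\mathcal E$ with an entry $(A,U,q)$ for $A$, choose $s$ with minimal $q$. Let $(s,a)\in\mathcal E$. All states of $\mathcal E$ have their colours in $A$. By induction, they share all entries of $s$ for proper supersets of $A$. Hence Condition 2 applies. Alternative (a) contradicts minimality, so (b) holds. All successors then have the same entry, and the argument applies to them as well. By strong connectivity, all states of $\mathcal E$ have this entry and have their colours in $U$. This proves the claim.

The claim contradicts Condition 1 for $A_0$ at any pair of $\mathcal E$. ∎

**Proof of Lemma 2.** Let $A_1,\dots,A_m\in\mathcal A(s)$ be pairwise incomparable, with $m\ge2$. Their union $B$ strictly contains each $A_i$, and $s\in S_B$. Suppose that $B\in\mathcal F$.

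Let $B'\in\mathcal A(s)$ with $B'\supsetneq B$. By (1) for the sets $A_i$, the block $K_{B'}(s)$ is proper and its colours include every $A_i$, hence $B$. Thus $B$ satisfies (1), and $B\in\mathcal A(s)$.

Now apply (1) to each $A_i$ and $B$. The block $K_B(s)$ is proper and its colours include $B$. It lies in $S_B$, so it is the state set of an EC with colour set exactly $B\in\mathcal F$. This contradicts $\mathcal F$-freeness. ∎

The following ordering is the one behind the MEC certificates of [4]. We include a proof for completeness.

**Lemma A.1.** *The $A$-blocks can be linearly ordered so that every pair $(s,a)$ of $\mathcal M[A]$ has all its successors in $K_A(s)$ or has a successor in an earlier block.*

*Proof.* We list the blocks one at a time. Let $R\neq\emptyset$ be the set of blocks not yet listed. We may list $K\in R$ next if every pair of $\mathcal M[A]$ that leaves $K$ has a successor in a listed block.

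Suppose that no block qualifies. For each $K\in R$, choose a pair that leaves $K$ and has all its successors in $\bigcup R$. These pairs define a directed graph on $R$, and a bottom strongly connected component of it contains at least two blocks. The chosen pairs of this component, together with the MECs of its proper blocks, form an EC of $\mathcal M[A]$. This EC meets two blocks, which is impossible. ∎

**Proof of Theorem 1.** For $A\in\mathcal A(s)$ define the *cell*
$$Q_A(s)=S_A\cap\bigcap_{B\in\mathcal A(s),\ B\supsetneq A}K_B(s).$$
It is a union of $A$-blocks, since $A$-blocks are contained in $B$-blocks.

Let $t\in Q_A(s)$. We show by downward induction that each $B\supseteq A$ belongs to $\mathcal A(t)$ iff it belongs to $\mathcal A(s)$. Both states lie in $S_B$. By induction, condition (1) for $B$ refers to the same sets $B'$ at both states, and $K_{B'}(t)=K_{B'}(s)$ for these sets. This completes the induction. It follows that $A\in\mathcal A(t)$ and $Q_A(t)=Q_A(s)$. Hence the cells for $A$ partition $\{s:A\in\mathcal A(s)\}$.

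*Labels.* Fix a cell $Q$ for $A$. Assign to its blocks $K$, in the order of Lemma A.1, consecutive half-open subintervals of $[0,1)$ of lengths $|K|/|Q|$. The interval of $K$ contains a dyadic number $q_K$ with $\lceil\log(|Q|/|K|)\rceil$ binary digits. Give every state of $K$ the entry $(A,U,q_K)$, where $U=\mathrm{col}(K)$ if $K$ is proper and $U=\bot$ otherwise.

*Condition 1.* Let $A\in\mathcal F$ and $s\in S_A$. If $A\notin\mathcal A(s)$, the failure of (1) provides the required entry. Otherwise the entry for $A$ itself works, because no proper block has colour set $A\in\mathcal F$.

*Condition 2.* Suppose that its hypothesis holds for a pair $(s,a)$ and the entry for $A$. Then the pair belongs to $\mathcal M[A]$. Let $t$ be a successor.

We show $t\in K_B(s)$ for all $B\in\mathcal A(s)$ with $B\supsetneq A$, by downward induction. The induction hypothesis gives $t\in Q_B(s)$. The states $s$ and $t$ have the same entry for $B$, and distinct blocks of a cell have distinct numbers. So $t\in K_B(s)$.

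Thus all successors lie in $Q_A(s)$. If they all lie in $K_A(s)$, then this block is proper, since for a singleton the pair is itself an EC. In that case (b) holds. Otherwise Lemma A.1 gives a successor in an earlier block of the same cell, and (a) holds.

*Length.* Dilworth's theorem [13] states that a finite poset whose antichains have at most $r$ elements is a union of $r$ chains. By Lemma 2, $\mathcal A(s)$ is therefore a union of at most $\dim\mathcal F$ chains. Consider one chain $A_1\supsetneq\dots\supsetneq A_m$, where $m\le d+1$. Since $Q_{A_{i+1}}(s)\subseteq K_{A_i}(s)$, we have
$$\sum_{i=1}^m\log\frac{|Q_{A_i}(s)|}{|K_{A_i}(s)|}\le\log\frac{|Q_{A_1}(s)|}{|K_{A_m}(s)|}\le\log n.$$
Each entry needs $O(d+\log\log n)$ further bits for $A$, $U$, rounding and the number of digits. The chain thus costs $\log n+O(d^2+d\log\log n)$ bits. ∎

## B Supplementary Material for Section 5

**Proof of Lemma 3.** The sink forms an EC whose colour set is not in $\mathcal F$. Any other EC of $\mathcal H(\pi,\pi)$ lies in the wires and the left and right paths. Let $J$ be the set of indices $c$ such that it contains some $u_{c,m}$ or $v_{c,m}$. Its colour set is $\bigcup_{c\in J}A_c$. As the family is scattered, it suffices to show $|J|\ge2$.

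Suppose that $J\subseteq\{c\}$, and assign the triples
$$v_{c,m}\mapsto(m,0,0),\quad h_{j,t}\mapsto(\tau_c(j),1,-t),\quad u_{c,m}\mapsto(m,2,0),\quad g_{i,t}\mapsto(\sigma_c(i),3,t).$$
Every arrow between these states strictly increases the triple in the lexicographic order. So they contain no cycle, a contradiction.

Now let $\pi\ne\pi'$, and choose $c$ with $(\sigma_c,\tau_c)\ne(\sigma'_c,\tau'_c)$. Put $R=\{(i,j):\tau_c(j)\le\sigma_c(i)\}$, and define $R'$ likewise from $\pi'$. Row $i$ of $R$ has $\sigma_c(i)$ elements, and column $j$ has $w+1-\tau_c(j)$. Hence $R$ determines both permutations, and $R\ne R'$. Both sets have $w(w+1)/2$ elements, so there is $(i,j)\in R\setminus R'$. This means
$$\tau_c(j)\le\sigma_c(i)\qquad\text{and}\qquad\sigma'_c(i)+1\le\tau'_c(j).$$
By the first inequality, the $c$-th left path leads from $h_{j,1}$ to $g_{i,1}$. By the second, the $c$-th right path leads from $g_{i,L}$ to $h_{j,L}$. With the two wires, this closes a cycle with colour set $A_c\in\mathcal F$. It is reachable from the source along the $c$-th right path. ∎

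**Proof of Lemma 4.** For each $\pi$, fix a smallest accepted certificate for $\mathcal H(\pi,\pi)$. A *window* is a set of $\nu$ consecutive columns among the columns $2,\dots,L-1$.

*Claim. For every window, the global string and the labels in the window determine $\pi$.*

Suppose that the certificates for $\pi\ne\pi'$ agree on these data. Label $\mathcal H(\pi,\pi')$ as follows. Use the certificate for $\pi$ on the left paths and on all columns up to the end of the window. Use the certificate for $\pi'$ elsewhere, and keep the common global string.

Only the arrows between column $1$ and the left paths depend on $\pi$. Only the arrows between column $L$ and the right paths or the sink depend on $\pi'$. An action-local test cannot see states strictly on both sides of a column. A test of radius $\rho$ cannot see states strictly on both sides of $2\rho$ columns, as such states are at distance at least $2\rho+1$. So every test has the same view as in the accepted run on $\mathcal H(\pi,\pi)$ or in the one on $\mathcal H(\pi',\pi')$. The checker accepts, contrary to the assumption. This proves the claim.

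Choose $\pi\in\Pi$ uniformly at random, and fix a window. The global string has entropy at most $n/\log n+1$. By the claim, the $N=2w\nu$ labels in the window have joint entropy at least
$$H=2r\log(w!)-n/\log n-1.$$

Let $m$ be their expected total length. A random nonnegative integer with mean $y$ has entropy at most $\log(e(1+y))$. So a random string of expected length $y$ has entropy at most $y+\log(e(1+y))$. Subadditivity and concavity give
$$H\le m+N\log\bigl(e(1+m/N)\bigr).$$
If $m<H$, then $m/N\le r\log w$. In every case, therefore,
$$m\ge H-N\log\bigl(e(1+r\log w)\bigr).$$

As $n$ is large and $r\le2^d$, we have
$$2wL\ge n\bigl(1-O(1/\log n)\bigr),\qquad\log w\ge\log n-O(d+\log\log n),\qquad n/\log n=O(rw).$$
With $\log(w!)\ge w(\log w-2)$, this yields $m\ge2rw(\log n-O(d+\log\log n))$.

There are $\lfloor(L-2)/\nu\rfloor\ge(L/\nu)(1-O(1/\log n))$ disjoint windows. Summing over them shows that the expected size of the certificate is at least (2). Some $\pi$ attains this bound. ∎

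**Proof of Corollary 1.** For the upper bound, take as vertices all combinations of a colour set and a label within the length bound of Theorem 1. Draw an edge whenever the corresponding deterministic pair passes the test of Definition 2. This test reads only colours and labels. The graph is $\mathcal F$-free by Proposition 1 and $n$-universal by Theorem 1.

For the lower bound, let $G$ be $n$-universal with $|G|$ vertices. Label each state by its image in $G$, using $\lceil\log|G|\rceil$ bits, and test that colours and edges are preserved. The image of an EC is an EC with the same colours, so this action-local checker is correct on deterministic MDPs with $n$ states. Theorem 2 gives $\log|G|\ge\dim\mathcal F\cdot\log n-O(\log\log n)$. ∎

## C Supplementary Material for Section 6

Write $\mathbf p^{\mathfrak S}=(\Pr^{\mathfrak S}_{\bar s}(\mathcal F_i))_{i\in[k]}$.

**Proof of Lemma 5.** ($\Leftarrow$) By Condition 1, the states of an EC with minimal $\mathbf x$-value are closed under its pairs. So $\mathbf x$ is constant on every EC $\mathcal E$. By Condition 3, this constant is at least $\mathbf z^\top\mathbf{sat}(\mathrm{col}(\mathcal E))$.

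Under any scheduler $\mathfrak S$, the values $\mathbf x(s_t)$ along the path form a bounded supermartingale. With (F1), we obtain
$$\mathbf z^\top\mathbf p^{\mathfrak S}\le\mathbb E\bigl[\lim_t\mathbf x(s_t)\bigr]\le\mathbf x(\bar s)\triangleleft\mathbf z^\top\boldsymbol\mu.$$
As $\mathbf z$ is a probability vector, $\mathbf p^{\mathfrak S}(i)\triangleleft\mu_i$ holds for some $i$.

($\Rightarrow$) The polytope of (F2) is disjoint from $\boldsymbol\mu+\mathbb R_{\ge0}^k$ if $\triangleleft$ is strict, and from $\boldsymbol\mu+\mathbb R_{>0}^k$ otherwise. Separation of rational polyhedra gives a rational probability vector $\mathbf z$ with $\max_{\mathfrak S}\mathbf z^\top\mathbf p^{\mathfrak S}\triangleleft\mathbf z^\top\boldsymbol\mu$.

Let $\mathbf x(s)$ be this maximum with $s$ as the initial state. It is rational by (F2), and Condition 2 holds. Condition 1 follows by playing $a$ and then continuing optimally. Condition 3 follows from the second part of (F1). ∎

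**Proof of Theorem 3.** *Part 1.* Take $\mathbf z$ and $\mathbf x$ from Lemma 5, and apply Theorem 1 to each sub-MDP in Condition 3. The test of a pair $(s,a)$ checks the following.

- The state $s$ and all successors carry the same probability vector $\mathbf z$, and values $\mathbf x$ in $[0,1]$.
- Condition 1 holds for the pair, and Condition 2 holds if $s=\bar s$.
- If $\mathbf x$ is constant on $s$ and the successors, the test of Definition 2 for $\mathcal F_{\mathbf z,\mathbf x(s)}$ succeeds.

The labels just chosen pass these tests. Conversely, if all tests succeed, then $\mathbf z$ is constant on the reachable part of $\mathcal M$. Proposition 1 and Lemma 5, applied to that part, give $\mathcal M\models\Phi$.

*Part 2.* Trivial conditions have dimension at most $1$, and some $\mathcal F_{\mathbf z,\theta}$ is non-trivial by assumption. So the maximum in Definition 4 is attained by a non-trivial $\mathcal F=\mathcal F_{\mathbf z,\theta}$. Let
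$$V=\{\mathbf{sat}(A):A\subseteq C\},\qquad V^+=\{\mathbf v\in V:\mathbf z^\top\mathbf v>\theta\}.$$
Fix any $\mathbf v_0\in V$, and put $\boldsymbol\mu=(\mathbf v_0+\sum_{\mathbf u\in V}\mathbf u)/(|V|+1)$.

We use the instances $\mathcal H(\pi,\pi')$ for $\mathcal F$ with the following prefix. There is room for it because $|V|\le2^d$.

- For each $\mathbf u\in V$ there is an absorbing state $t_{\mathbf u}$ with $\mathbf{sat}(\mathrm{col}(t_{\mathbf u}))=\mathbf u$.
- A *selector* state has one action for each $\mathbf v\in V^+$. This action draws $\mathbf u\in V$ uniformly. It moves to $t_{\mathbf u}$ if $\mathbf u\ne\mathbf v$, and to $t_{\mathbf v_0}$ otherwise.
- The initial state has one action. With probability $1/(|V|+1)$ it moves towards the source, along a path through the unused prefix states. Otherwise it moves to the selector.

Fix a scheduler $\mathfrak S$. Let $\mathbf a$ be its vector of satisfaction probabilities conditioned on reaching the source. Let $\bar{\mathbf v}\in\operatorname{conv}V^+$ be its expected choice at the selector. Then
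$$\mathbf p^{\mathfrak S}=\frac{\mathbf a+\sum_{\mathbf u\in V}\mathbf u-\bar{\mathbf v}+\mathbf v_0}{|V|+1}=\boldsymbol\mu+\frac{\mathbf a-\bar{\mathbf v}}{|V|+1}.$$

If $\pi=\pi'$, then Lemma 3 and (F1) give $\mathbf z^\top\mathbf a\le\theta<\mathbf z^\top\bar{\mathbf v}$. Hence $\mathbf p^{\mathfrak S}(i)<\mu_i$ for some $i$, and $\Phi$ holds.

If $\pi\ne\pi'$, a scheduler can move deterministically from the source to the cycle of Lemma 3 and stay there. This gives $\mathbf a\in V^+$. Choosing the action $\mathbf a$ at the selector yields $\mathbf p^{\mathfrak S}=\boldsymbol\mu$, so $\Phi$ fails. Lemma 4 now gives the bound.

Finally, $\mathbf z$ and $\theta$ can be chosen rational. For $\pi=\pi'$, Lemma 5 is satisfied by setting $\mathbf x=\theta$ outside the initial state, the selector and the states $t_{\mathbf u}$, and taking the least admissible values on these states. None of these numbers depends on $n$. ∎

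**Proof of Proposition 2.** *Part 1.* Let $f_{i,l},e_{i,l}$ be the colours of $\mathcal F_i$. For $I\subseteq[k]$ and $\kappa\colon I\to[p]$, the family
$$\mathcal U_\kappa=\{A: f_{i,\kappa(i)}\in A\text{ and }e_{i,\kappa(i)}\notin A\text{ for all }i\in I\}$$
is union-closed. The intersection $\bigcap_i\mathcal F_i$ is the union of the $p^k$ families with $I=[k]$.

The condition $\mathcal F_{\mathbf z,\theta}$ is the union of the $\mathcal U_\kappa$ whose domain $I$ is inclusion-minimal with $\sum_{i\in I}\mathbf z(i)>\theta$. These domains form an antichain, so $\sum_I\binom k{|I|}^{-1}\le1$ by the LYM inequality [22]. Hence
$$\sum_Ip^{|I|}\le W(k,p)\sum_I\binom k{|I|}^{-1}\le W(k,p).$$
Lemma 1 gives both upper bounds.

For the lower bounds, fix $j\in[k]$. Take $\mathbf z$ uniform and $\theta=(j-1)/k$, so that $\mathcal F_{\mathbf z,\theta}$ says that at least $j$ objectives hold. For each $\kappa$ with a domain $I$ of size $j$, put $A_\kappa=C\setminus\{e_{i,\kappa(i)}:i\in I\}$. This set satisfies exactly $j$ objectives. A union of such sets satisfies $\mathcal F_i$ only if all the maps involved are defined and equal at $i$. For two or more distinct maps, this holds for fewer than $j$ indices. So we have a scattered family of size $\binom kjp^j$. Taking $j=k$ and a maximising $j\ge1$ proves the two bounds.

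*Part 2.* Parity conditions are union-closed, and so are their intersections. This gives $\dim\bigcap_i\mathcal F_i=1$. The LYM argument with one family per minimal set $I$ gives the upper bound $W(k,1)=\binom k{\lfloor k/2\rfloor}$. On the colours $2$ and $3$, a parity condition is a Rabin condition with one pair. So Part 1 supplies the lower bound. ∎

## D Supplementary Material for Section 7

**Proof of Theorem 4.** Let $t$ be a large constant. For Part 1, put $\beta=p$ and $j=t$. For Part 2, put $\beta=p+1$ and let $j\ge1$ maximise $\binom tjp^j$. In both cases we can choose $t$ so that
$$b:=\Bigl\lfloor\log\Bigl(\tbinom tjp^j\Bigr)\Bigr\rfloor\ge(1-\varepsilon/2)\,t\log\beta.$$

Take a CNF formula with $N$ variables and no empty clause. Split the variables into $G=\lceil N/b\rceil$ groups of at most $b$. For each group, add a clause $y\vee\neg y$ for one of its variables $y$. Each group owns $t$ Rabin conditions, so $k=tG$. Map the assignments $\alpha$ of a group injectively to partial maps $\kappa_\alpha$ from its $t$ conditions to $[p]$ with domains of size $j$.

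The MDP has a *hub*, one state per clause, and one state per assignment of a group.

- The hub has a single action, which is uniform over the clause states.
- A clause state has a deterministic action to each group assignment that makes one of its literals true.
- Assignment states return to the hub.

All states carry all colours $f_{i,l}$. The state of $\alpha$ also carries $e_{i,l}$ for each condition $i$ of its group and each $l\in[p]$, except when $\kappa_\alpha(i)=l$.

Every EC contains the hub, and hence all clause states. It therefore contains a satisfying group assignment for every clause. In particular it contains an assignment of every group. It satisfies a condition $i$ iff the maps $\kappa_\alpha$ of all its assignments in the group of $i$ are defined and equal at $i$. So it satisfies at most $j$ conditions of each group, with equality iff it contains exactly one assignment of that group. Conversely, a satisfying assignment of the formula gives an EC with exactly one assignment per group. Thus, with $m=jG$,
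$$\text{the formula is satisfiable}\iff\text{some EC satisfies }m\text{ conditions},$$
and no EC satisfies more. In Part 1 we have $m=k$, so unsatisfiability is equivalent to absence.

For Part 2, add an initial state that moves to the hub with probability $1/(k+1)$ and to a selector otherwise. The selector chooses among $k$ absorbing states, of which the $i$-th satisfies only condition $i$. Use strict inequalities and $\mu_i=(m+k)/(k(k+1))$ for all $i$.

If the formula is unsatisfiable, every scheduler has
$$\sum_i\mathbf p^{\mathfrak S}(i)\le\frac{m-1+k}{k+1}<\sum_i\mu_i,$$
so $\Phi$ holds. If it is satisfiable, stay in an EC that satisfies a set $I$ of $m$ conditions. At the selector, choose $i$ with probability $m/k^2$ for $i\in I$ and $(m+k)/k^2$ for $i\notin I$. These probabilities sum to one and give $\mathbf p^{\mathfrak S}=\boldsymbol\mu$. So $\Phi$ fails.

Both reductions run in polynomial time. Guessing and checking a certificate would therefore recognise unsatisfiability in nondeterministic time
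$$\beta^{(1-\varepsilon)k}\ell^{O(1)}\le2^{\frac{1-\varepsilon}{1-\varepsilon/2}N+O(1)}\ell^{O(1)}\le2^{(1-\varepsilon/2)N+O(1)}\ell^{O(1)}.$$
For each fixed clause width, $\ell$ is polynomial in $N$. The saving in the exponent does not depend on the width, which contradicts NSETH. ∎
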